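\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,xspace}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\sign}{sign}
\newcommand{\fadagrad}{\textsc{FedAdagrad}\xspace}
\newcommand{\fadam}{\textsc{FedAdam}\xspace}
\newcommand{\fyogi}{\textsc{FedYogi}\xspace}

\title{A Short Analysis of Adaptive Federated Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In adaptive federated optimization, clients run several steps of stochastic gradient descent and a server passes their average displacement to an adaptive optimizer. Reddi et al.\ proved nonconvex convergence bounds for two such methods, \fadagrad and \fadam, by two separate calculations. We give a single short proof that covers both, as well as \fyogi. The idea is to move the random part of the adaptive denominator into the numerator, where it becomes a bias proportional to the step. One polarization identity then handles adaptivity, client drift and the second-order term together. We recover the original bounds with explicit constants and fewer restrictions on the client learning rate. The printed statements need two small corrections, which we show to be unavoidable.
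\end{abstract}

\section{Introduction}

Federated learning trains one model on data held by many clients, who take several local steps between rounds of communication \citep{mcmahan17}. \citet{reddi21} proposed that the server treat the averaged client update as a gradient and feed it to \textsc{Adagrad}, \textsc{Adam} or \textsc{Yogi}. Their Theorem~1 gives two convergence bounds for \fadagrad, one logarithmic in the number of rounds and one whose noise term shrinks with the number of clients. Their Theorem~2 gives a bound of the second kind for \fadam.

The server step is $\eta\delta_t$ with $\delta_t=\Delta_t/(\sqrt{v_t}+\tau)$, and its denominator depends on its numerator. The usual response is to expand a difference of reciprocal square roots, using the recursion for $v_t$. We instead clear the denominator. For any $\tilde v_t\ge0$ known before the round,
\[
(\sqrt{\tilde v_t}+\tau)\,\delta_t=\Delta_t-(\sqrt{v_t}-\sqrt{\tilde v_t})\,\delta_t .
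\]
The last term is a bounded multiple of the step itself. We leave it in this implicit form and add it to the bias already caused by the local steps. Its only cost is an increase in the coefficient of $\|\delta_t\|^2$ in the descent inequality.

\medskip\noindent\textbf{Main contributions\ \ }
\begin{itemize}[leftmargin=1.3em]
\item We prove one theorem for \fadagrad, \fadam and \fyogi. The proof uses one identity and one short lemma, and invokes no earlier convergence result.
\item We deduce both parts of Theorem~1, and Theorem~2, of \citet{reddi21}. Two of their restrictions on the client learning rate turn out to be unnecessary, and the noise term for \fadam improves.
\item We show that the printed statements need an upper bound on the initial accumulator and, in one place, an extra factor $1/\tau$. Without these corrections they are false.
\end{itemize}

\noindent\textbf{Related work\ \ }
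The closest work is \citet{reddi21}, and we know of no simpler proof of its theorems. Later analyses concern variants. \citet{wang22} treat an \textsc{AMSGrad} server with momentum, and \citet{sun25} allow asynchronous clients under a client learning rate of order $T^{-1/2}$. \citet{lee25} add client adaptivity with exact local gradients. \citet{wang26} use a scalar step size that is fixed before each round.

Several of our ingredients are known. Comparison with a denominator fixed before the current sample appears in \citet{zaheer18} and \citet{ward20}, and we use the same $\tilde v_t$ as \citet{reddi21}. The nearest ancestor of our treatment of adaptivity is the argument of \citet{ward20}, simplified by \citet{defossez22}. It splits a difference of reciprocals into pieces and applies Young's inequality to each, leaving a multiple of the squared step. We also take the logarithmic summation from those papers. \citet{wang23} give another simple centralized proof, based on a telescoping auxiliary function and monotone step sizes. Keeping the negative square in the polarization identity is standard for local SGD \citep{yu19,yang21}, and is done in a preconditioned norm by \citet{guo21} and \citet{wang22}. Our drift lemma uses the self-bounding argument of \citet{khaled19} and \citet{wang20}. What we add is the implicit form of the adaptivity error and its placement inside the polarization identity.

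\medskip\noindent\textbf{Notation\ \ }
Products, quotients, roots, absolute values and inequalities of vectors act on each coordinate. The norm $\|\cdot\|$ is Euclidean, and $\E_t$ is expectation conditioned on all rounds before round $t$.

\section{Federated Learning and Assumptions}

The goal is to minimize
\[
f(x)=\frac1m\sum_{i=1}^m F_i(x),\qquad F_i(x)=\E_{z\sim\mathcal D_i}[f_i(x,z)],\qquad x\in\mathbb R^d ,
\]
where the $F_i$ may be nonconvex and $D=f(x_0)-\inf f$ is finite. Each local step of client $i$ draws a fresh sample $z\sim\mathcal D_i$, independent of all other samples, and $\E_z\nabla f_i(x,z)=\nabla F_i(x)$. The assumptions are those of \citet{reddi21}, except that we need their variance bounds only after summation over coordinates.

\begin{assumption}[Lipschitz Gradient]\label{a:smooth}
Each $\nabla F_i$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Bounded Variance]\label{a:var}
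For all $x$ and $i$, $\E_z\|\nabla f_i(x,z)-\nabla F_i(x)\|^2\le\sigma_l^2$. For all $x$, $\frac1m\sum_i\|\nabla F_i(x)-\nabla f(x)\|^2\le\sigma_g^2$.
\end{assumption}

\begin{assumption}[Bounded Gradients]\label{a:grad}
For all $i$, $x$ and $z$, $\|\nabla f_i(x,z)\|_\infty\le G$.
\end{assumption}

\section{Adaptive Federated Optimization}

Algorithm~\ref{alg} states the three methods in the setting of the original theorems: every client participates, and there is no momentum ($\beta_1=0$).

\begin{algorithm}[htb]
\caption{\fadagrad, \fyogi and \fadam \citep{reddi21}}\label{alg}
\begin{algorithmic}[1]
\State Input: $x_0$, $v_{-1}\ge0$, learning rates $\eta_l,\eta>0$, $\tau>0$, $\beta_2\in[0,1)$
\For{$t=0,\dots,T-1$}
  \For{each client $i$, starting from $x^t_{i,0}=x_t$, and $k=0,\dots,K-1$}
    \State $x^t_{i,k+1}=x^t_{i,k}-\eta_l g^t_{i,k}$, where $g^t_{i,k}=\nabla f_i(x^t_{i,k},z^t_{i,k})$
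  \EndFor
  \State $\Delta_t=\frac1m\sum_i(x^t_{i,K}-x_t)$
  \State $v_t=v_{t-1}+\Delta_t^2$ \hfill(\fadagrad)
  \State $v_t=v_{t-1}-(1-\beta_2)\Delta_t^2\sign(v_{t-1}-\Delta_t^2)$ \hfill(\fyogi)
  \State $v_t=\beta_2v_{t-1}+(1-\beta_2)\Delta_t^2$ \hfill(\fadam)
  \State $x_{t+1}=x_t+\eta\delta_t$, where $\delta_t=\Delta_t/(\sqrt{v_t}+\tau)$
\EndFor
\end{algorithmic}
\end{algorithm}

Let $\tilde v_t$ be the value that $v_t$ would take if $\Delta_t$ were zero. It equals $\beta_2v_{t-1}$ for \fadam and $v_{t-1}$ otherwise, so it is known before round $t$. Put
\[
q_t=\sqrt{\tilde v_t}+\tau,\qquad \alpha=\eta_lK,\qquad s^2=\frac{\sigma_l^2}{K}+\sigma_g^2,\qquad M=\frac{\eta L}{2}+\frac{\alpha G^2}{\tau}.
\]
All three rules keep $v_t\ge0$ and satisfy $|v_t-\tilde v_t|\le\Delta_t^2$. Since $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$, Assumption~\ref{a:grad} gives
\begin{equation}\label{eq:move}
|\sqrt{v_t}-\sqrt{\tilde v_t}|\le|\Delta_t|\le\alpha G .
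\end{equation}

\begin{theorem}\label{thm}
Under Assumptions \ref{a:smooth}--\ref{a:grad}, suppose that for a constant $R$, almost surely for every $t<T$,
\begin{equation}\label{eq:A}
\max_j q_{t,j}\le R\qquad\text{and}\qquad 16\alpha^2L^2\max_j q_{t,j}\le\min_j q_{t,j}. \tag{A}
\end{equation}
Then
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(x_t)\|^2\le\frac{4R}{\alpha T}\left(\frac D\eta+\frac{4\alpha^3L^2Ts^2}{\tau}+MV\right),
\]
where one may take
\begin{enumerate}[label=(\alph*)]
\item $V=d\log(1+\alpha^2G^2T/\tau^2)$ for \fadagrad;
\item $V=2\alpha^2T\sigma_l^2/(mK\tau^2)$ for any of the three methods, provided $4\alpha M\le\tau$.
\end{enumerate}
\end{theorem}

The proofs are in Appendix~\ref{app}. To compare with \citet{reddi21}, we recall their hypotheses. Conditions (I) and (II) belong to their Theorem~1, and (III) to their Theorem~2:
\begin{align}
16\alpha&\le\min\Big\{\frac1L,\ \frac1{T^{1/6}}\Big[\frac{\tau}{120L^2G}\Big]^{1/3}\Big\},\tag{I}\\
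16\alpha&\le\min\Big\{\frac{\tau\eta L}{2G^2},\ \frac{\tau}{4L\eta},\ \frac1{T^{1/4}}\Big[\frac{\tau^2}{GL\eta}\Big]^{1/2}\Big\},\tag{II}\\
16\alpha&\le\min\Big\{\frac1L,\ \frac{\tau}{2(2G+\eta L)},\ \Big[\frac{\tau}{120L^2G}\Big]^{1/3}\Big\}.\tag{III}
\end{align}
With $\sigma^2=\sigma_l^2+6K\sigma_g^2$, their error terms are as follows (see Remark~\ref{rem} for the power of $\tau$ in $\widetilde\Psi_{\rm var}$):
\begin{align*}
\Psi&=\frac D\eta+\frac{5\eta_l^3K^2L^2T}{2\tau}\sigma^2,\\
\Psi_{\rm var}&=\frac{d(\alpha G^2+\tau\eta L)}{\tau}\Big[1+\log\frac{\tau^2+\alpha^2G^2T}{\tau^2}\Big],\\
\widetilde\Psi_{\rm var}&=\frac{2\alpha G^2+\tau\eta L}{\tau^3}\Big[\frac{2\eta_l^2KT}{m}\sigma_l^2+10\eta_l^4K^3L^2T\sigma^2\Big],\\
\Psi_{\rm var}^{\rm Adam}&=\frac{G+\eta L/2}{\tau^2}\Big[\frac{4\eta_l^2KT}{m}\sigma_l^2+20\eta_l^4K^3L^2T\sigma^2\Big].
\end{align*}

\begin{corollary}[Theorems 1 and 2 of \citealp{reddi21}]\label{cor:source}
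Let Assumptions \ref{a:smooth}--\ref{a:grad} hold. Let $v_{-1}\ge\tau^2$ have entries that are equal, or within a factor $100$ of one another, and call the largest entry $\nu^2$. Then $\min_{t<T}\E\|\nabla f(x_t)\|^2$ is at most
\begin{align*}
&13\Big[\frac G{\sqrt T}+\frac{\nu}{\eta_lKT}\Big](\Psi+\Psi_{\rm var})&&\text{for \fadagrad under (I)},\\
&13\Big[\frac G{\sqrt T}+\frac{\nu}{\eta_lKT}\Big](\Psi+\widetilde\Psi_{\rm var})&&\text{for \fadagrad under (I) and (II)},\\
&13\,\frac{\sqrt{\beta_2}\,\eta_lKG+\nu}{\eta_lKT}\,(\Psi+\Psi^{\rm Adam}_{\rm var})&&\text{for \fadam under (III)}.
\end{align*}
The last bound also holds for \fyogi under (III) when $v_{-1}=\tau^2$. The third entries of (II) and (III) may be omitted.
\end{corollary}

\begin{remark}\label{rem}
The printed theorems differ from Corollary~\ref{cor:source} in two ways. First, they have $\tau$ in place of $\nu$ and ask only that $v_{-1}\ge\tau^2$. Their proofs omit $v_{-1}$ when bounding $v_t$ from above, so they tacitly take $v_{-1}$ of order $\tau^2$. For $\tau^2\le v_{-1}\le100\tau^2$ our prefactors agree with the printed ones up to an absolute constant. Second, $\widetilde\Psi_{\rm var}$ is printed with denominator $\tau^2$, although the original proof also arrives at $\tau^3$. The printed form follows from ours when $\tau$ is bounded below by a constant. Appendix~\ref{app:ex} shows that neither correction can be dropped.
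\end{remark}

The parameter choice of \citet{reddi21} gives an explicit rate.

\begin{corollary}\label{cor:rate}
Let Assumptions \ref{a:smooth}--\ref{a:grad} hold, and take $\eta_l=1/(KL\sqrt T)$, $\eta=\sqrt{mK}$, $\tau=G/L$ and $0\le v_{-1}\le\tau^2$. If $T\ge\max\{48,\,16mKL^2/G^2\}$, then all three methods satisfy
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(x_t)\|^2\le\frac{12\,(GD+L\sigma_l^2/G)}{\sqrt{mKT}}+\frac{72s^2}{T}.
\]
\end{corollary}

\noindent\textbf{Discussion.}
\begin{enumerate}[label=(\roman*),leftmargin=20pt]
\item \textbf{Comparison of proofs.} The original argument expands a difference of reciprocal square roots once for each optimizer (its terms $T_2$ and $R_2$). It unrolls a recursion for the drift (its Lemma~3). It then uses the drift again to bound the second moment of $\Delta_t$ (its Lemmas~4 and~5), which creates a further gradient term to absorb. Our proof has no such expansion and no unrolling. It uses the drift once, and the second moment is paid for by a negative square that the polarization identity already supplies.
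\item \textbf{Comparison with centralized proofs.} One could instead adapt \citet{defossez22} or \citet{wang23} to local steps. Each rests on a dedicated lemma for the correlation between numerator and denominator, and here the rearrangement \eqref{eq:step} takes the place of that lemma. Those lemmas do give other benefits, namely logarithmic dependence on $1/\tau$ in the first case and weaker noise assumptions in the second. The theorems of \citet{reddi21} require neither.
\item \textbf{Learning rates.} The $T^{-1/4}$ restriction in (II) served to absorb the further gradient term, and disappears with it. For \fadam, the coefficient $G+\eta L/2$ of the noise improves to $\alpha G^2/\tau+\eta L/2$. Under (III), $\alpha G^2/\tau\le G/64$.
\item \textbf{Other settings.} Part (b) uses the optimizer only through \eqref{eq:move} and \eqref{eq:A}. Sampling the clients changes only the variance of the noise (Appendix~\ref{app:partial}).
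\end{enumerate}

\section{Conclusion}

Once its denominator is cleared, an adaptive server step is a gradient step with a preconditioner known in advance and a bias proportional to the step. This gives the guarantees for \fadagrad, \fadam and \fyogi in a single calculation. Like the original theorems, ours assumes bounded gradients and does not cover server momentum.

\appendix
\section{Proof of results}\label{app}

\subsection{Main Challenges}

Three things separate the server step from a preconditioned gradient step: the sampling noise $\xi$, the drift $b$ of the local gradients, and the error $r$ caused by the current update entering the denominator. Only $\xi$ has mean zero. We never need the means of $b$ and $r$, or their correlations with $\xi$, because the polarization identity below holds for every outcome.

\subsection{Proof of Theorem \ref{thm}}

All gradients and steps are bounded by Assumption~\ref{a:grad}, so every expectation below is finite. Fix a round $t$ and drop that index from $q_t$, $\delta_t$ and the local variables. Write $h=\nabla f(x_t)$ and $\|w\|_q^2=\sum_jw_j^2/q_j$, so that $\|w\|^2/R\le\|w\|_q^2\le\|w\|^2/\tau$. Split each local gradient as
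\[
g_{i,k}=\nabla F_i(x_t)+b_{i,k}+\xi_{i,k},\qquad b_{i,k}=\nabla F_i(x_{i,k})-\nabla F_i(x_t),\qquad \xi_{i,k}=g_{i,k}-\nabla F_i(x_{i,k}).
\]
Let $b$ and $\xi$ be the averages of $b_{i,k}$ and $\xi_{i,k}$ over the $mK$ pairs $(i,k)$. Then $\Delta_t=-\alpha(h+b+\xi)$. In lexicographic order the $\xi_{i,k}$ are martingale differences, hence $\E_t\xi=0$ and $\E_t\|\xi\|^2\le\sigma_l^2/(mK)$.

\paragraph{Rewriting the step.}
The equation $(\sqrt{v_t}+\tau)\delta=\Delta_t$ rearranges to
\begin{equation}\label{eq:step}
\delta=-\alpha\,\frac{y+\xi}{q},\qquad\text{where}\quad y=h+b+r,\quad r=\frac{\sqrt{v_t}-\sqrt{\tilde v_t}}{\alpha}\,\delta .
\end{equation}
By \eqref{eq:move}, $\|r\|\le G\|\delta\|$. Since $h$ and $q$ are known before the round and $\E_t\xi=0$, polarization gives
\begin{equation}\label{eq:polar}
\E_t\langle h,\delta\rangle=-\alpha\,\E_t\langle h,y/q\rangle=\frac\alpha2\,\E_t\Big[\|b+r\|_q^2-\|h\|_q^2-\|y\|_q^2\Big].
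\end{equation}

\paragraph{Bounding the drift.}
Condition \eqref{eq:A} implies $\alpha L\le1/4$, so the following lemma applies.

\begin{lemma}\label{lem}
If $\alpha L\le1/4$, then $B:=\frac1{mK}\sum_{i,k}\E_t\|b_{i,k}\|^2\le4\alpha^2L^2(\|h\|^2+s^2)$.
\end{lemma}

\begin{proof}
By Assumption~\ref{a:smooth}, $\|b_{i,k}\|\le L\eta_l\big\|\sum_{p<k}(\nabla F_i(x_t)+b_{i,p}+\xi_{i,p})\big\|$. Square and separate the three sums. Cauchy--Schwarz for the second and orthogonality for the third give
\[
\E_t\|b_{i,k}\|^2\le3\alpha^2L^2\Big(\|\nabla F_i(x_t)\|^2+\frac1K\sum_{p<K}\E_t\|b_{i,p}\|^2+\frac{\sigma_l^2}K\Big).
\]
Average over $(i,k)$. As $\frac1m\sum_i\|\nabla F_i(x_t)\|^2\le\|h\|^2+\sigma_g^2$, we get $B\le3\alpha^2L^2(\|h\|^2+s^2)+B/4$.
\end{proof}

By Jensen's inequality, the lemma and \eqref{eq:A}, we have $\E_t\|b\|_q^2\le B/\min_jq_j\le\frac14\|h\|_q^2+4\alpha^2L^2s^2/\tau$. Therefore
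\begin{equation}\label{eq:bias}
\tfrac12\E_t\|b+r\|_q^2\le\E_t\|b\|_q^2+\E_t\|r\|_q^2\le\frac14\|h\|_q^2+\frac{4\alpha^2L^2s^2}{\tau}+\frac{G^2}{\tau}\E_t\|\delta\|^2 .
\end{equation}

\paragraph{Putting the pieces together.}
Smoothness gives $f(x_{t+1})-f(x_t)\le\eta\langle h,\delta\rangle+\frac12\eta^2L\|\delta\|^2$. Inserting \eqref{eq:polar} and \eqref{eq:bias},
\[
\frac{\E_tf(x_{t+1})-f(x_t)}{\eta}\le-\frac{\alpha}{4R}\|h\|^2+\frac{4\alpha^3L^2s^2}{\tau}+\E_tZ_t,\qquad Z_t=M\|\delta\|^2-\frac\alpha2\|y\|_q^2 .
\]
Take expectations and sum over $t<T$. The left side sums to at least $-D/\eta$, so it remains to show that $\sum_t\E Z_t\le MV$.

(a) Use $Z_t\le M\|\delta_t\|^2$. Fix a coordinate $j$ and put $S_t=\tau^2+\sum_{l=0}^t\Delta_{l,j}^2$, with $S_{-1}=\tau^2$. For \fadagrad, $S_t\le(\sqrt{v_{t,j}}+\tau)^2$, so
\[
\sum_{t<T}\delta_{t,j}^2\le\sum_{t<T}\Big(1-\frac{S_{t-1}}{S_t}\Big)\le\sum_{t<T}\log\frac{S_t}{S_{t-1}}\le\log\Big(1+\frac{\alpha^2G^2T}{\tau^2}\Big).
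\]

(b) By \eqref{eq:step} and $q\ge\tau$, we have $\|\delta\|^2\le2\alpha^2\|y\|_q^2/\tau+2\alpha^2\|\xi\|^2/\tau^2$. If $4\alpha M\le\tau$, the negative square in $Z_t$ absorbs the first term, leaving $\E Z_t\le2M\alpha^2\sigma_l^2/(mK\tau^2)$. \qed

\subsubsection{Limited Participation}\label{app:partial}

Suppose each round uses a uniformly random set $\mathcal S$ of $n<m$ clients, drawn independently of the past and of the samples. Define the local iterates for all clients as before. Let $b$ and $\xi$ be the averages over $i\in\mathcal S$ and $k<K$, and add $\frac1n\sum_{i\in\mathcal S}\nabla F_i(x_t)-h$ to $\xi$. We still have $\Delta_t=-\alpha(h+b+\xi)$, $\E_t\xi=0$ and $\E_t\|b\|^2\le B$. Conditioning on $\mathcal S$ shows that the two parts of $\xi$ are orthogonal, so
\[
\E_t\|\xi\|^2\le\frac{\sigma_l^2}{nK}+\frac{m-n}{n(m-1)}\sigma_g^2 .
\]
Theorem~\ref{thm} therefore holds with this quantity in place of $\sigma_l^2/(mK)$ in part (b).

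\subsection{Proof of Corollaries \ref{cor:source} and \ref{cor:rate}}

\begin{proof}[Proof of Corollary \ref{cor:source}]
We check the hypotheses of Theorem~\ref{thm} and compare terms.

\emph{Condition \eqref{eq:A}.} We have $c_tv_{-1}\le\tilde v_t\le c_tv_{-1}+W^2$, where $(c_t,W)=(1,\alpha G\sqrt T)$ for \fadagrad and $(c_t,W)=(\beta_2^{t+1},\sqrt{\beta_2}\,\alpha G)$ for \fadam. So we may take $R=2(\nu+W)$, and $\max_jq_{t,j}\le10\min_jq_{t,j}+W$. Condition (I), respectively (III), gives $16\alpha^2L^2\le1/16$ and $16\alpha^2L^2W\le\tau/4$. Since $\frac{10}{16}+\frac14<1$, \eqref{eq:A} holds. For \fyogi, a coordinate of $v_t$ can increase only to a value at most $2\alpha^2G^2\le\tau^2$. Thus $\tau\le q_t\le2\tau$, and \eqref{eq:A} holds with the same $R$ as for \fadam.

\emph{The condition $4\alpha M\le\tau$.} The first entry of (II) gives $M\le\eta L$, and the second then gives $\alpha M\le\tau/64$. The second entry of (III) says $\alpha(G+\eta L/2)\le\tau/64$. This gives $M\le G+\eta L/2$, and again $\alpha M\le\tau/64$.

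\emph{The error terms.} Since $Ks^2\le\sigma^2$, the first two terms in the bracket of Theorem~\ref{thm} sum to at most $\frac85\Psi$. In case (a), $MV\le\Psi_{\rm var}$. In case (b), $MV=2M\eta_l^2KT\sigma_l^2/(m\tau^2)$, which is at most $\widetilde\Psi_{\rm var}$, and at most $\Psi^{\rm Adam}_{\rm var}$ under (III). Finally, a minimum is at most an average, and $4\cdot2\cdot\frac85<13$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
All three rules satisfy $v_t\le v_{t-1}+\Delta_t^2$, and $\alpha G\sqrt T=\tau$. Hence $\tau\le q_t\le3\tau$, and \eqref{eq:A} holds with $R=3\tau$ because $T\ge48$. Also $M=\eta L/2+G/\sqrt T$, so $4\alpha M/\tau=2\eta L/(G\sqrt T)+4/T\le1$. Theorem~\ref{thm}(b) now gives the bound
\[
\frac{12G}{\sqrt T}\left(\frac D{\sqrt{mK}}+\frac{4s^2}{G\sqrt T}+\frac{L\sigma_l^2}{G^2\sqrt{mK}}+\frac{2\sigma_l^2}{GmK\sqrt T}\right),
\]
and $\sigma_l^2/(mK)\le s^2$.
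\end{proof}

\subsection{Necessity of the Two Corrections}\label{app:ex}

Take $d=m=K=1$, $x_0=1$, $f(x)=\sqrt{1+x^2}$ and $f_1(x,z)=f(x)+zx$, with $z$ uniform on $\{-1,1\}$. The assumptions hold with $L=\sigma_l=1$, $G=2$ and $\sigma_g=0$, and $f'(x_0)^2=1/2$.

\paragraph{The initial accumulator.}
Let $\tau=\eta=1$, $\eta_l=T^{-1/2}$ and $\beta_2>0$. For large $T$, conditions (I)--(III) hold, and the three printed bounds are $O(T^{-1/2})$ whatever the value of $v_{-1}$. Now fix $T$ and let $v_{-1}\to\infty$. Every step tends to zero uniformly, so $\min_{t<T}\E f'(x_t)^2\to1/2$. The bounds must therefore depend on $v_{-1}$.

\paragraph{The power of $\tau$.}
Run \fadagrad with $\tau=1/T$, $v_{-1}=\tau^2$, $\eta_l=1/T^2$ and $\eta=T/64$. For large $T$, conditions (I) and (II) hold. The prefactor is $1+2/\sqrt T$, while $\Psi$ and the printed term $\tau\widetilde\Psi_{\rm var}$ are both $O(1/T)$. So the printed bound tends to zero.

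On the other hand, $v_t\le T^{-2}+4T^{-3}$ for $t<T$, so $\sqrt{v_t}+\tau\le3/T$ once $T\ge2$. The step from $x_t$ thus has length at least $|f'(x_t)+z|/192$. Because $|f'|<1$, the two possible steps point in opposite directions, and their lengths sum to at least $2/192$. Hence $|x_{t+1}|\ge1/192$ with probability at least $1/2$. It follows that $\min_{t<T}\E f'(x_t)^2\ge\frac12f'(1/192)^2>0$ for every $T\ge2$, contradicting the printed bound. The corrected bound is of order one in this example, so it is tight here up to a constant.

\end{document}
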